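# Clique Inequalities and the Limits of Compact Formulations for Hypergraph Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a partitioned hypergraph with part size $d$ and $m$ hyperedges, the canonical LP of the hypergraph assignment problem satisfies every clique inequality up to a factor of $\sqrt{2d}$. The configuration formulation of Borndörfer and Heismann lowers this factor to 1 and has polynomial size for fixed $d$. We show that for growing $d$ the canonical LP is, in the worst case, essentially as strong on cliques as any polynomial-size LP. For every $\varepsilon>0$ and all large $d$, we construct a hypergraph with $m\le 2^{d^{\varepsilon}}$ on which the factor $d^{1/2-\varepsilon}$ requires $m^{\Omega_\varepsilon(\log d)}$ inequalities, whatever additional variables are used. The exponent $1/2$ is optimal. On the same hypergraphs, $m^{\log d}$ inequalities achieve the factor 2.

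**Keywords:** 90C27; hypergraph assignment; clique inequality; extended formulation; nonnegative rank.

## 1 Introduction

Clique inequalities are among the basic cutting planes for set packing and set partitioning. They state that at most one of a family of pairwise intersecting sets can be chosen. We investigate how much of their strength a small linear program can capture.

The question arises in the hypergraph assignment problem (HAP), a model for railway vehicle rotation planning. [Borndörfer and Heismann, 2015] give an extended formulation that implies all clique inequalities of a partitioned hypergraph and has polynomial size for fixed part size $d$. They also transform arbitrary instances into partitioned ones, although this does not preserve the cliques. One would like a formulation that stays polynomial as $d$ grows and still retains a substantial part of this strength.

We prove that there is none. The canonical LP, which has only degree equations and nonnegativity constraints, bounds the left-hand side of every clique inequality by $\sqrt{2d}$. For every fixed $r$, we construct hypergraphs with $m=2^{d^{o(1)}}$ hyperedges on which every LP relaxation with at most $m^r$ inequalities allows a left-hand side of
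$$d^{1/2-o(1)}.$$
Their hyperedges have size at most $\sqrt d$, so the result is also optimal, up to the $o(1)$ term, in terms of the hyperedge size. For graphs we get bounds that are tight up to a constant: in the worst case, $N^r$ inequalities on an $N$-vertex graph gain only a factor of $2^{O(r)}$ over the trivial bounds given by the stability number and the clique number.

These results are asymptotic and use no complexity assumption. They do not affect the small part sizes of the railway application. In our examples $m$ is superpolynomial in $d$, and we do not determine the best factor as a function of $m$ alone.

Section 2 fixes the notation and analyzes the canonical LP. Section 3 reviews earlier work. Section 4 constructs a signed measure on tournaments, and Section 5 turns it into a bound on nonnegative rank. Section 6 contains the main theorems, together with a formulation that matches the size bound on our instances.

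## 2 Terminology

Logarithms are to base 2. We write $[t]=\{1,\dots,t\}$ and $x(Q)=\sum_{e\in Q}x_e$.

**Definition 2.1.** A *bipartite hypergraph* $G=(U,V,E)$ has disjoint vertex sets $U,V$ of equal size and hyperedges $e\subseteq U\cup V$ with $|e\cap U|=|e\cap V|>0$. It is *partitioned with part size $d$* if $U$ and $V$ are divided into parts of at most $d$ vertices such that each hyperedge meets one part on either side. A *hyperassignment* is a set of hyperedges that partitions $U\cup V$. A *clique* is a set of pairwise intersecting hyperedges.

Let $\delta(v)$ be the set of hyperedges containing $v$. The *canonical LP* is given by $x\ge0$ and $x(\delta(v))=1$ for all $v\in U\cup V$.

**Definition 2.2.** A *relaxation* for $G$ is a polyhedron $P$ in the variables $x\in\mathbb R^E$ and any number of further variables, whose projection to $\mathbb R^E$ contains the incidence vector of every hyperassignment. Its *size* is the number of inequalities describing it; equations are not counted. Its *clique factor* is the supremum of $x(Q)$ over all points of $P$ and all cliques $Q$.

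We use the same terms for a graph, with vertices in place of hyperedges and stable sets in place of hyperassignments.

A relaxation implies all clique inequalities exactly if its clique factor is at most 1. It may depend on $G$ in any way and need not be efficiently constructible. In particular, the definition covers LPs obtained by first transforming $G$ into a larger instance that contains a copy of each hyperedge.

**Proposition 2.3.** *In a partitioned hypergraph with part size $d$ and maximum hyperedge size $k$, the canonical LP has clique factor at most $\min\{k,\sqrt{2d}\}$.*

*Proof.* For a clique $Q$ and $e\in Q$ we have $x(Q)\le\sum_{v\in e}x(\delta(v))\le k$.

By [Borndörfer and Heismann, 2015, Lemma 5.4], all hyperedges of $Q$ meet a common part $\Pi$, say $\Pi\subseteq U$. Put $a_v=x(Q\cap\delta(v))\le1$. Since any two hyperedges of $Q$ share a vertex,
$$x(Q)^2\le\sum_v a_v^2\le\sum_v a_v=2\sum_{e\in Q}|e\cap\Pi|\,x_e\le 2d.\qquad\square$$

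The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We need the easy direction of the factorization theorem of [Yannakakis, 1991], in the approximate form used by [Braun et al., 2015].

**Lemma 2.4.** *Suppose $G$ has a hyperassignment and a relaxation of size $s$ with clique factor at most $\rho$. Then the matrix $(\rho-|Q\cap H|)$, indexed by cliques $Q$ and hyperassignments $H$, has nonnegative rank at most $s+1$. The same holds for cliques and stable sets of a graph.*

*Proof.* By Farkas' lemma, $\rho-x(Q)$ agrees on $P$ with a nonnegative combination of the constant 1 and the slacks of the $s$ inequalities. Evaluate this identity at one fixed point of $P$ above each $H$. $\square$

All our examples come from the following graphs.

**Definition 2.5.** The *consistency graph* of finite sets $W_1,\dots,W_T$, called its *scopes*, has the vertices $(i,\alpha)$ with $i\in[T]$ and $\alpha\in\{0,1\}^{W_i}$. Two vertices $(i,\alpha)$ and $(i',\alpha')$ are adjacent if $\alpha$ and $\alpha'$ differ somewhere on $W_i\cap W_{i'}$.

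Every 0/1 assignment $y$ to $\bigcup_iW_i$ gives a stable set $S_y=\{(i,y|_{W_i}):i\in[T]\}$. Every stable set is contained in one of these, so the stability number is $T$.

## 3 Relation to Other Problems

For constant hyperedge size $k$, [Chan and Lau, 2012] describe all clique inequalities by an LP of polynomial size. They also show that the Sherali–Adams hierarchy over the canonical packing LP keeps an integrality gap of $k-2$ for linearly many rounds. [Eisenbrand et al., 2026] derive the clique inequalities in $O(\log k)$ rounds of Gomory cuts. Our lower bound concerns growing $k$ and applies to every LP, however it is generated.

Implying all clique inequalities is the polyhedral version of the clique versus independent set problem. [Yannakakis, 1991] shows that size $N^{O(\log N)}$ suffices for a graph with $N$ vertices. [Göös, 2015] proved the first superpolynomial lower bound. It was made nearly optimal by [Balodis et al., 2021] and optimal by [Pabbaraju, 2026]. These bounds count rectangles covering the positive entries of $1-|Q\cap S|$, so they give nothing for clique factors above 1.

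The closest results on approximation are those of [Göös et al., 2018] and [Göös et al., 2022]. Their lower bounds for $1-f$ and $2-f$, where $f$ is an unambiguous DNF, reach the factor 2. We determine the optimal exponent of the factor in terms of the part size and the hyperedge size.

Other inapproximability theorems for stable sets answer different questions. In [Braun et al., 2015] and [Braverman and Moitra, 2013], one LP must serve all graphs at once. In [Bazzi et al., 2019], the LP may depend on the graph, but the objective functions are not restricted to cliques. This restriction matters, because a semidefinite program of order $N+1$ implies all clique inequalities [Grötschel et al., 1988]. Our theorem therefore also separates linear from semidefinite relaxations by a factor of $d^{1/2-o(1)}$.

Our proof borrows several ideas.

- Detecting a winner in a tournament is the sink function of [Chattopadhyay et al., 2020].
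- Tournaments in which every small set is dominated are due to [Erdős, 1963].
- Deriving many pairwise keys from a short share is the idea of key predistribution [Blom, 1985].
- The passage from local nonnegativity to LP size, including Lemma 5.2, follows [Chan et al., 2016].
- Tournament arguments were used for upper bounds on clique versus independent set by [Bousquet et al., 2014].

The new ingredients are the signed measure of Lemma 4.2 and its combination with shared keys.

## 4 Tournaments

Throughout this section and the next, $\ell$ and $t$ are powers of two with
$$\ell\ge4,\qquad t\ge2^{11\ell},\qquad\text{and we put}\quad\lambda=t\,2^{-10\ell}\ge 16.$$

A *tournament* $z$ on $[t]$ specifies for each pair of players which one beats the other. Let $\operatorname{win}(z)=1$ if some player beats all others, and $\operatorname{win}(z)=0$ otherwise. We construct a signed measure under which the expected number of winners is at least $2\lambda$, although it looks like a probability distribution on the following sets of games.

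**Definition 4.1.** A graph $\Gamma$ on $[t]$ is *thin* if there are sets $Z\subseteq B\subseteq[t]$ with $|Z|\le2\ell$ and $|B|\le\ell^2/2$ such that every edge of $\Gamma$ lies inside $B$ or meets $Z$.

For a signed measure $\Lambda$ and a function $\varphi$, write $\Lambda(\varphi)=\sum_z\Lambda(z)\varphi(z)$ and $\|\Lambda\|_1=\sum_z|\Lambda(z)|$.

**Lemma 4.2.** *There is a signed measure $\Lambda$ on the tournaments on $[t]$ such that*

*(i) $\Lambda(1)=1$ and $\|\Lambda\|_1\le t$;*

*(ii) $\Lambda(\operatorname{win})\ge2\lambda$;*

*(iii) $\Lambda(\varphi)\ge0$ whenever $\varphi\ge0$ depends only on the games of a thin graph.*

The idea is to divide the players into classes of random sizes. Seen from the players of $Z$, a winner looks like one more member of a suitable class, and one more member is hard to notice.

*Proof.* Let $u=2\ell\ge 8$ and $q=4^u=2^{4\ell}$. In a uniformly random tournament on $[q]$, the probability that no element beats all of a given $u$-set is $(1-2^{-u})^{q-u}\le\exp(1-2^u)$. There are at most $4^{u^2}<\exp(2^u-1)$ such sets. Hence we can fix a tournament on $q$ *classes* in which any set of at most $2\ell$ classes is beaten by a common further class.

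A labeling $\sigma\in[q]^t$ defines a tournament $z^\sigma$ on $[t]$. Players of different classes play as their classes do, and within a class the smaller index wins. Let $z^{\sigma,i}$ arise from $z^\sigma$ by letting $i$ win all of its games. It does not depend on $\sigma_i$.

Let $n_c=n_c(\sigma)$ be the number of players in class $c$. Draw $\sigma$ from a Pólya urn that starts with two balls of each class, where each drawn ball is returned together with another one of its class. The resulting distribution is
$$\pi(\sigma)=\frac{(2q-1)!}{(t+2q-1)!}\prod_{c\in[q]}(n_c+1)!.$$
This expression is invariant under permutations of the players. Therefore the labels $\sigma_{-i}$ of all players other than $i$ are distributed like the first $t-1$ draws, which gives
$$\pi(\sigma_{-i})=\pi(\sigma)\,\frac{t+2q-1}{n_{\sigma_i}+1}.\tag{1}$$
If class $c$ starts with only one ball, we obtain instead the probability distribution
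$$\pi_c(\sigma)=\pi(\sigma)\,\frac{t+2q-1}{(2q-1)(n_c+1)}.\tag{2}$$

Define three distributions on tournaments:

- $\mu_0$ is the law of $z^\sigma$ for $\sigma\sim\pi$;
- $\mu_1$ is the law of $z^{\sigma,i}$ for $\sigma\sim\pi$ and an independent uniform $i\in[t]$;
- $\mu_2$ is the law of $z^\sigma$ for $\sigma\sim\frac1q\sum_c\pi_c$.

We set
$$\Lambda=\mu_2+4\lambda(\mu_1-\mu_0).$$
Property (i) holds because $1+8\lambda\le t$.

For (ii), note that $z^\sigma$ has no winner if all classes are nonempty. Under $\pi$, a given class is empty with probability
$$\prod_{j=0}^{t-1}\frac{2q-2+j}{2q+j}=\frac{(2q-2)(2q-1)}{(t+2q-2)(t+2q-1)}\le\frac{4q^2}{t^2}.$$
Thus $\mu_0(\operatorname{win})\le4q^3/t^2\le1/2$, whereas $\mu_1(\operatorname{win})=1$.

For (iii), let $\varphi\ge0$ depend only on the games of a thin graph $\Gamma$ with sets $Z\subseteq B$. Choose a class $c(\sigma)$, depending only on $\sigma|_Z$, that beats the classes of all players in $Z$. If $i\notin B$, all edges of $\Gamma$ at $i$ lead to $Z$. Consequently,
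$$\varphi(z^{\sigma,i})=\varphi(z^\sigma)\qquad\text{if } i\notin B\text{ and }\sigma_i=c(\sigma).$$
For $i\notin B$, each $\sigma_{-i}$ has exactly one completion with $\sigma_i=c(\sigma)$. Dropping the terms with $i\in B$ and using (1), we get
$$\mu_1(\varphi)\ \ge\ \frac1t\sum_\sigma\ \sum_{i\notin B:\ \sigma_i=c(\sigma)}\pi(\sigma_{-i})\,\varphi(z^\sigma)\ \ge\ \sum_\sigma\pi(\sigma)\varphi(z^\sigma)\,\frac{n_{c(\sigma)}-|B|}{n_{c(\sigma)}+1}.$$
With
$$M=\sum_\sigma\frac{\pi(\sigma)\varphi(z^\sigma)}{n_{c(\sigma)}+1}\ge0,$$
this says $\mu_1(\varphi)-\mu_0(\varphi)\ge-(|B|+1)M$. Keeping only the class $c=c(\sigma)$ in the definition of $\mu_2$ and using (2) gives $\mu_2(\varphi)\ge tM/(2q^2)$. Hence
$$\Lambda(\varphi)\ \ge\ \Big(\frac{t}{2q^2}-4\lambda\Big(\frac{\ell^2}2+1\Big)\Big)M\ =\ \frac{\lambda}{2}\,(4^\ell-4\ell^2-8)\,M\ \ge\ 0.\qquad\square$$

## 5 Shared Keys and Nonnegative Rank

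We now encode tournaments in a consistency graph. A stable set holds a key for each game, and a clique holds tables that translate keys into outcomes. Each player can compute all of its keys from a short share, which keeps the graph small. On the other hand, the keys of any set of games that is not thin are hard to guess.

Put $b=t^4$. Identify $[t]$ with the field $\mathbb F_t$, and compose each of the $b$ polynomials of degree at most 3 with a fixed map $\mathbb F_t\to[\ell]$ whose fibers have equal size. This gives colorings $h_1,\dots,h_b:[t]\to[\ell]$. For a uniform $a\in[b]$, the colors under $h_a$ of any four distinct players are independent and uniform.

A *position* is a pair $(a,\{c,c'\})$ with $a\in[b]$ and $c,c'\in[\ell]$, where $c=c'$ is allowed. A *seed* $y$ assigns a bit to each position. The scope of player $i$ is
$$W_i=\{(a,\{h_a(i),c\}):a\in[b],\ c\in[\ell]\},\qquad |W_i|=\ell b.$$
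The *key* of the game $ij$ is
$$y_{ij}=\big(y(a,\{h_a(i),h_a(j)\})\big)_{a\in[b]}\in\{0,1\}^b.$$
It uses only positions in $W_i\cap W_j$.

**Lemma 5.1.** *For each game, fix a list of at most $2^{b/4}/t^2$ keys. For a uniform seed $y$, let $\Gamma(y)$ consist of the games whose key is on their list. Then $\Gamma(y)$ is thin with probability at least $1-2^{-\ell^2b/16}$.*

*Proof.* Let $K=\ell^2/4$. Call a graph on $[t]$ *scattered* if it has $K$ edges and maximum degree at most $\ell/4$.

A graph $\Gamma$ without a scattered subgraph is thin. To see this, take a maximal subgraph $\Gamma'$ of maximum degree at most $\ell/4$. It has fewer than $K$ edges. Let $B$ be the set of its nonisolated vertices and $Z$ the set of its vertices of degree $\ell/4$. Then $|B|<\ell^2/2$ and $|Z|<2\ell$. The edges of $\Gamma'$ lie in $B$, and by maximality every other edge of $\Gamma$ meets $Z$.

Now fix a scattered graph. Say that two of its edges *collide* under $h_a$ if their sets of endpoint colors agree. For uniform $a$, two edges with a common vertex collide with probability $1/\ell$, and two disjoint edges collide with probability at most $2/\ell^2$. The expected number of colliding pairs is therefore at most
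$$\frac{K\ell}{4}\cdot\frac1\ell+\frac{K^2}{2}\cdot\frac{2}{\ell^2}=\frac K2.$$
The number of distinct color sets is at least $K$ minus the number of colliding pairs. Summing over $a$, we see that the $K$ keys involve at least $Kb/2$ distinct positions. They thus take any prescribed values with probability at most $2^{-Kb/2}$.

There are at most $t^{2K}$ scattered graphs, each with at most $(2^{b/4}/t^2)^K$ choices of listed keys. So $\Gamma(y)$ contains a scattered graph with probability at most $2^{-Kb/4}$. $\square$

The next lemma is a form of Chang's lemma, see [Chan et al., 2016]. For a function $g$ on a cube $\{\pm1\}^{\mathcal I}$, let $\chi_A(\tau)=\prod_{p\in A}\tau_p$ and $\hat g(A)=\mathbb E[g\chi_A]$, where $\tau$ is uniform.

**Lemma 5.2.** *Let $0\le g\le2^\Delta$ and $\mathbb Eg=1$, and let $n\in\mathbb N$ and $\gamma>0$. There is a set $J$ of at most $2n\Delta/\gamma^2$ coordinates such that $|\hat g(A)|\le\gamma$ whenever $|A|\le n$ and $A\not\subseteq J$.*

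*Proof.* Choose a maximal sequence $A_1,\dots,A_k$ of sets of size at most $n$ such that $|\hat g(A_j)|>\gamma$ and no set is contained in the union of its predecessors. Let $J$ be their union.

The functions $\chi_{A_j}$ are independent uniform signs. For $Y=\sum_j\operatorname{sgn}(\hat g(A_j))\chi_{A_j}$, Jensen's inequality gives
$$e^{k\gamma^2}\le e^{\gamma\mathbb E[gY]}\le\mathbb E[g\,e^{\gamma Y}]\le2^\Delta(\cosh\gamma)^k\le2^\Delta e^{k\gamma^2/2}.$$
Hence $k\le2\Delta/\gamma^2$. $\square$

We play $L$ tournaments in parallel, where $1\le L\le t$. The number of scopes then grows exponentially in $L$, while their size grows only linearly. This is what will yield the exponent $1/2$.

Take $L$ disjoint copies of the set of positions. For $I\in[t]^L$, let $W_I$ be the union over $l\in[L]$ of the set $W_{I_l}$ in copy $l$. Let $F=F(\ell,t,L)$ be the consistency graph of these scopes. It has
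$$T=t^L\text{ scopes of size }\eta=L\ell b,\qquad N=T\,2^{\eta}\text{ vertices}.$$

**Theorem 5.3.** *For $1\le\rho\le\lambda^L$, the matrix $(\rho-|Q\cap S|)$, indexed by the cliques $Q$ and stable sets $S$ of $F$, has nonnegative rank greater than $2^{\ell^2b/20}$.*

*Proof.* A *table* $\tau$ has an entry $\tau(l,ij,w)\in\{i,j\}$ for each copy $l$, game $ij$ and key $w\in\{0,1\}^b$. We regard tables as points of a cube. Let $Q_\tau$ consist of the vertices $(I,\alpha)$ such that, for all $l$ and all $j\ne I_l$, the table declares $I_l$ the winner against $j$ in copy $l$ under the key read from $\alpha$.

The set $Q_\tau$ is a clique. Distinct vertices with the same index $I$ are always adjacent. If $(I,\alpha),(I',\alpha')\in Q_\tau$ and $I_l\ne I'_l$, then the game between $I_l$ and $I'_l$ in copy $l$ has different outcomes under $\alpha$ and $\alpha'$. So these two assignments give different keys and disagree on a common position.

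A table $\tau$ and a tuple $y=(y^1,\dots,y^L)$ of seeds determine a tuple $z(\tau,y)$ of tournaments, in which game $ij$ of copy $l$ is won by $\tau(l,ij,y^l_{ij})$. With $f(z)=\prod_l\operatorname{win}(z_l)$, we have
$$|Q_\tau\cap S_y|=f(z(\tau,y)).$$
For fixed $y$, the tuple $z(\tau,y)$ consists of $n=L\binom t2\le t^3/2$ distinct entries of $\tau$. Denote the set of these coordinates by $C_y$.

Suppose for a contradiction that
$$\rho-f(z(\tau,y))=\sum_{a=1}^R g_a(\tau)\,\beta_a(y)\tag{3}$$
with nonnegative functions $g_a,\beta_a$ and $R\le2^{\ell^2b/20}$. After deleting zero terms and rescaling, $\mathbb Eg_a=1$ for all $a$. Averaging over $\tau$ shows that $\sum_a\beta_a(y)\le\rho$. Put $\Delta=\ell^2b$ and $\gamma=2^{-t^3}$. Since $\rho\le t^L$ and $L\le t$,
$$\rho\,t^L\,2^n\,\gamma\le t^{2t}\,2^{-t^3/2}\le\tfrac14.\tag{4}$$

Call $a$ *light* if $\max g_a\le2^\Delta$, and *heavy* otherwise. For each light $a$, Lemma 5.2 provides a set $J_a$ of table entries with
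$$t^2|J_a|\le t^2\cdot t^3\cdot\ell^2b\cdot2^{2t^3}\le2^{3t^3}\le2^{b/4}.$$
In each copy, $J_a$ defines a list of keys for each game, to which Lemma 5.1 applies. Since $RL\,2^{-\ell^2b/16}<1$, we can fix a tuple $y$ such that, for every light $a$, the entries in $J_a\cap C_y$ form a thin graph in each of the $L$ copies.

Let $\bar g_a(z)=\mathbb E[g_a(\tau)\mid z(\tau,y)=z]$. Equation (3) becomes
$$\rho-f(z)=\sum_a\beta_a(y)\,\bar g_a(z).\tag{5}$$
We apply the product measure $\Phi=\Lambda^{\otimes L}$, which satisfies $\Phi(1)=1$ and $\|\Phi\|_1\le t^L$. On the left of (5), Lemma 4.2 gives
$$\Phi(\rho-f)\le\lambda^L-(2\lambda)^L\le-1.\tag{6}$$

For a light term, split the Fourier expansion as
$$\bar g_a=\sum_{A\subseteq C_y\cap J_a}\hat g_a(A)\chi_A+\sum_{A\subseteq C_y,\ A\not\subseteq J_a}\hat g_a(A)\chi_A.$$
The first sum is the conditional expectation of $g_a$ given the entries in $C_y\cap J_a$, so it is nonnegative. It is therefore a nonnegative combination of products $\prod_l\varphi_l(z_l)$, where $\varphi_l$ is the indicator of prescribed outcomes on a thin graph. By Lemma 4.2 (iii), its value under $\Phi$ is nonnegative. The second sum is at most $2^n\gamma$ in absolute value. By (4), the light terms of (5) together contribute at least $-\rho t^L2^n\gamma\ge-1/4$.

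For a heavy term, (3) implies $\beta_a(y)\le\rho2^{-\Delta}$. Moreover $0\le\bar g_a\le2^n$, because $\bar g_a$ has mean 1 on $2^n$ points. As $R\,2^{-\Delta}\le\gamma$, the heavy terms together contribute at least $-R\rho2^{-\Delta}t^L2^n\ge-1/4$.

The right side of (5) thus has value at least $-1/2$ under $\Phi$, which contradicts (6). $\square$

## 6 Clique Inequalities and Extended Formulations

We begin with a formulation for consistency graphs. Each additional power of $N$ in its size halves the bound on the excess of the clique factor over 1.

**Theorem 6.1.** *For every integer $j\ge0$, a consistency graph with $T$ scopes and $N$ vertices has a relaxation of size at most $(N+1)^{j+1}+2N$ with clique factor at most $1+T/2^j$.*

*Proof.* A *$j$-local system* consists of a probability distribution $\mu_A$ on the assignments to $\bigcup_{i\in A}W_i$ for each $A\subseteq[T]$ with $|A|\le j+1$, such that $\mu_{A'}$ is a marginal of $\mu_A$ whenever $A'\subseteq A$. These systems are described by equations and at most $(N+1)^{j+1}$ nonnegativity constraints. Add the inequalities $0\le x_{(i,\alpha)}\le\mu_{\{i\}}(\alpha)$. The result is a relaxation, since every stable set lies in some $S_y$.

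Fix a clique $Q$. For $i<i'$ and an assignment $\xi$ to $W_i\cap W_{i'}$, say that $i$ *beats* $i'$ under $\xi$ if $Q$ contains a vertex $(i,\alpha)$ with $\alpha$ extending $\xi$. Otherwise $i'$ beats $i$.

If $(i,\alpha)\in Q$, then $i$ beats every other index under the corresponding restriction of $\alpha$. For larger indices this holds by definition. If a smaller index beat $i$, then $Q$ would contain a vertex not adjacent to $(i,\alpha)$.

Let $p_i=\sum_{\alpha:(i,\alpha)\in Q}\mu_{\{i\}}(\alpha)$. We prove by induction on $j$ that every $j$-local system satisfies
$$\sum_{i\in X}p_i\le1+|X|/2^j\qquad\text{for all }X\subseteq[T].$$
This is clear if $j=0$ or $X=\emptyset$. Otherwise choose $i\in X$ uniformly and $\alpha\sim\mu_{\{i\}}$. Conditioning the distributions $\mu_{A\cup\{i\}}$ on $\alpha$ yields a $(j-1)$-local system. Its values $p'_{i'}$ have expectation $p_{i'}$.

Let $X'$ be the set of indices in $X\setminus\{i\}$ that beat $i$ under $\alpha$. Then $p'_{i'}=0$ for all $i'\in X\setminus(X'\cup\{i\})$. If $(i,\alpha)\in Q$, then $X'=\emptyset$ and $p'_i=1$. If not, then $p'_i=0$ and the induction hypothesis applies to $X'$. In both cases,
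$$\sum_{i'\in X}p'_{i'}\le1+|X'|/2^{j-1}.$$
Any two scopes induce the same distribution on their intersection, and exactly one of them beats the other. Hence $\mathbb E|X'|=(|X|-1)/2$, and taking expectations completes the induction. The case $X=[T]$ proves the theorem. $\square$

Theorem 5.3 shows that no LP can achieve more than this exponential rate.

**Theorem 6.2.** *Let $r\ge1$ and let $t\ge2^{2200r}$ be a power of two. There is a consistency graph with stability number $t$ and $N$ vertices for which every relaxation of size at most $N^r$ has clique factor greater than $t/2^{2000r}$. The same conclusion holds for its complement, which has clique number $t$.*

*Proof.* Take $F(\ell,t,1)$, where $\ell$ is the power of two in $[100r,200r)$. Then $N\le2^{2\ell b}$, so $N^r+1\le2^{\ell^2b/20}$. By Lemma 2.4 and Theorem 5.3, the clique factor exceeds $\lambda\ge t/2^{2000r}$. Passing to the complement transposes the matrix, which does not change its nonnegative rank. $\square$

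In both cases the factor $t$ is trivial to achieve. For the first graph it follows from $x\ge0$ and $\sum_vx_v\le t$, and for the second from $0\le x\le1$. Theorem 6.2 is therefore tight up to a constant for every fixed $r$.

We now prove the main result.

**Theorem 6.3.** *Let $d\in\mathbb N$ and $1\le r\le10^{-14}\log d$, and put $\theta=r^{1/3}(\log d)^{2/3}$. There is a partitioned hypergraph with part size $d$ that has a hyperassignment, has hyperedges of size at most $\sqrt d$, and has $m$ hyperedges with $\log m\le2^{6\theta}$, such that*

*(a) every relaxation of size at most $m^r$ has clique factor greater than $\sqrt d\cdot2^{-2007\,\theta}$;*

*(b) some relaxation of size at most $m^{\log d}$ has clique factor at most 2.*

*Proof.* Let $D=\log d$ and $L=\lfloor(D/r)^{1/3}\rfloor\ge40000$. Let $\ell$ be the power of two in $[100rL,200rL)$, and define $t$ by
$$\log t=\Big\lfloor\frac{D}{2L+12}\Big\rfloor.$$
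Since $D\ge rL^3$, we have $\log t\ge rL^2/14-1\ge2200rL\ge11\ell$. In particular, $L\le t$ and $4L\ell\le t^2$. We also record that
$$D/L\le2\theta,\qquad L\le rL^2\le\theta.\tag{7}$$
Let $F=F(\ell,t,L)$, with $T$, $\eta$ and $N$ as in Section 5.

We first represent $F$ as an intersection graph. Order the indices $I\in[t]^L$ arbitrarily. To each vertex $v=(I,\alpha)$ assign the set $A_v$ consisting of the following points:

- the point $I$;
- the points $(I,p,\alpha(p))$ for $p\in W_I$;
- the points $(I,I',p,\alpha(p))$ for $I'>I$ and $p\in W_I\cap W_{I'}$;
- the points $(I',I,p,1-\alpha(p))$ for $I'<I$ and $p\in W_I\cap W_{I'}$.

Distinct vertices receive distinct sets. Two sets with the same index share the point $I$. Two sets with different indices meet exactly if the two assignments disagree on a common position. So intersection of the sets coincides with adjacency in $F$.

Each set has at most $1+T\eta\le2T\eta$ points. The total number of points is at most
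$$T+2T\eta+T(T-1)\eta\le2T^2\eta\le t^{2L+6}\le d.$$
Add unused points to obtain a ground set of exactly $d$ points. Let $U$ and $V$ be two copies of it, each forming a single part. For each vertex $v$ of $F$, let the hyperedge $e_v$ consist of both copies of $A_v$. For each point, add a *slack edge* joining its two copies.

All hyperedges have size at most $4T\eta\le t^{L+6}\le\sqrt d$. Their number is $m=N+d$. From $T\le2^{Lb}$ and $d\le(2t)^{2L+12}\le2^\eta$ we get
$$\log m\le2\eta\le t^6\le2^{3D/L}\le2^{6\theta}.$$

To prove (a), note that every clique of $F$ gives a clique of hyperedges. Every stable set of $F$ gives disjoint hyperedges, which slack edges complete to a hyperassignment. The matrix of Theorem 5.3 is thus a submatrix of the matrix in Lemma 2.4. Moreover,
$$m^r+1\le2^{2rL\ell b}+1\le2^{\ell^2b/50}+1\le2^{\ell^2b/20}.$$
Hence a relaxation of size at most $m^r$ has clique factor greater than $\lambda^L$. By (7),
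$$\log\lambda^L=L\log t-10\ell L\ \ge\ \frac D2-\frac{3D}{L}-L-2000\,rL^2\ \ge\ \frac D2-2007\,\theta.$$

To prove (b), take the canonical LP and add the relaxation of Theorem 6.1 on the variables $x_{e_v}$, with $j=\log T\le D/2$. This is valid because the hyperedges $e_v$ of a hyperassignment form a stable set of $F$. The size is at most $m^{j+2}\le m^{D}$.

A clique without slack edges satisfies $x(Q)\le1+T/2^j=2$. If a clique contains a slack edge, then all its members contain both copies of the corresponding point, and a degree equation gives $x(Q)\le1$. $\square$

For fixed $r$ we have $\theta=o(\log d)$, which gives the factor $d^{1/2-o(1)}$ stated in the introduction. Taking $r=10^{-14}\varepsilon^3\log d$ gives the following.

**Corollary 6.4.** *For every $\varepsilon\in(0,1/2)$ and all sufficiently large $d$, there is a partitioned hypergraph with part size $d$ and $m\le2^{d^\varepsilon}$ hyperedges, each of size at most $\sqrt d$, with the following properties. The canonical LP has size $m$ and clique factor at most $\sqrt d$. For every $\rho$ with $2\le\rho\le d^{1/2-\varepsilon}$, the minimum size of a relaxation with clique factor at most $\rho$ is $m^{\Theta_\varepsilon(\log d)}$.*

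In terms of costs, consider any relaxation below the lower size bound. There is a clique $Q$ such that, with cost $-1$ on $Q$ and cost $0$ elsewhere, the LP bound is less than $-d^{1/2-\varepsilon}$. The single inequality $x(Q)\le1$ would raise it to the true optimum $-1$.
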